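# The Price of Hidden Speeds in Role Assignment for Multiplayer Reach-Avoid Games in 3D Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reach-avoid game in 3D space between $n$ pursuers and $m\le n$ evaders is considered, in which the target is a point and each pursuer can capture one evader. Agasti, Reddy and Bhikkaji solve this game by a linear program that takes every speed as input. This article determines what is lost when the evaders may move below their top speeds, which the pursuers do not know. Suppose that the pursuers start within distance $R$ of the target, the evaders start at distance at least $R$, and some unknown assignment has all evader-to-pursuer speed ratios at most $\alpha$. For $\alpha\le1/36$, pursuers that may change roles and choose when to capture still capture every evader, at distance at least $Re^{-80\alpha m}$. In an example with $n=m$ and widely separated speeds, no deterministic winning strategy guarantees more than $2Re^{-\alpha m/16}$, against $R/(1+\alpha)$ with known speeds. For evaders that start within $2R$, a speed advantage $1/\alpha$ of order $m$ is sufficient, and in the worst case necessary, to keep a constant fraction of the Value. If $n-m$ and the number of distinct pursuer speeds are bounded, the order is $m^{2/3}$.

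## I. Introduction

In a multiplayer reach-avoid game, a team of pursuers tries to stop a team of evaders before any of them arrives at a target. The Game of Kind asks which team wins, and the Game of Degree asks how far from the target the captures take place.

Most solutions split the game into small subgames and combine them by an assignment. Chen, Zhou and Tomlin [2] use a maximum matching. Garcia et al. [3] optimize over assignments in a border defense game, and Yan et al. [4] match coalitions in 3D space. Agasti, Reddy and Bhikkaji [1] treat a point target and allow some evaders to be faster than some pursuers. They obtain the Value from a linear program.

In the setting of [1] a fast pursuer is a scarce resource. If it is spent on a slow evader, a fast evader may be left with nobody able to catch it. The linear program avoids this mistake because it is given every speed. A top speed, however, cannot be observed until the evader chooses to use it.

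Shishika et al. [5] show that attackers can profit from moving slowly to conceal their speeds, and Wu et al. [6] study such deception in a reach-avoid game. These works, and the asymmetric-information game of [7], have a single defender, so no assignment problem arises. The multiplayer game of [8] concerns delayed information. We ask how far the results of [1] can be extended to unknown speeds.

*Contributions.* Assume that the pursuers start within distance $R$ of the target and the evaders at distance at least $R$. Assume also that some assignment has all speed ratios at most $\alpha$. The impossibility results concern deterministic strategies that always capture every evader.

1. For $\alpha\le1/36$, Theorem 1 gives a strategy that needs no evader speeds and makes every capture at distance at least $Re^{-80\alpha m}$. Theorem 2 shows, with $n=m$ widely separated speeds, that the exponent $\alpha m$ is optimal up to a constant factor.
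2. For evaders starting within $2R$, we find the worst-case speed advantage that recovers a constant fraction of the Value. It has order $m$ in general, and order $m^{2/3}$ when $n-m$ and the number of pursuer speeds are bounded (Theorems 1–4 and Corollary 1).
3. Theorem 5 gives, for each fixed $\alpha$ and $n=m$, an example whose only unknown is the identity of one slow evader. The Value is at least $mR/2$, but the guaranteed payoff stays bounded as $m$ grows.

*Novelty and Differences with Existing Literature.*

1. To our knowledge, these are the first matching upper and lower bounds for role assignment with unknown speeds. The impossibility results allow reassignment and several pursuers per evader.
2. Several ideas are borrowed. Concealment by slow motion appears in [5]. Trading speed for missing information comes from scheduling [9]. Lemma 1 is an elementary case of evasion from slower pursuers [10], and Lemma 2 is the usual best-fit exchange argument. Theorem 3 uses Few's strip method [11]. Section IV is related to the moving-target travelling salesman problem [12].

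*Organization.* Section II formulates the problem. Section III treats arbitrary speeds and Section IV treats teams with few speeds. Section V gives two small examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

The evaders $E_1,\dots,E_m$ and the pursuers $P_1,\dots,P_n$ follow Lipschitz paths $\mathbf x_{E_i},\mathbf x_{P_j}$ in $\mathbb R^3$, with speeds at most $U_i$ and $V_j$. The target is the origin.

*Termination criterion.* When a pursuer and an evader occupy the same point, other than the target, the pursuer may capture the evader. Both then leave the game. The pursuers win if all evaders are captured in finite time. They lose as soon as an evader reaches the target.

**Remark 1.** Speeds are constant in [1]. Here they are upper bounds, since otherwise nothing could be hidden. Also, pursuers need not commit to an assignment. A pursuer may decline a capture, in keeping with the terminal set of [1], which counts only captures by assigned pursuers. Our impossibility results remain true if contact forces capture, since that only restricts the pursuers.

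**Assumption 1.** For given $R>0$ and $0<\alpha<1$:

(i) $\|\mathbf x_{P_j}(0)\|\le R\le\|\mathbf x_{E_i}(0)\|$ for all $i,j$.

(ii) There is an injection $\pi$ with $U_i\le\alpha V_{\pi(i)}$ for all $i$.

*Game of Degree with known speeds.* In [1, Theorems 1 and 5], the value $\mathcal V_{ij}$ of a pair with $U_i\le V_j$ is the distance from the target to the set
$$\{\mathbf y:\ \|\mathbf y-\mathbf x_{E_i}\|\le (U_i/V_j)\|\mathbf y-\mathbf x_{P_j}\|\}.$$
The Value $\mathcal V$ is the largest sum of pair values over assignments whose pairs all satisfy $U_i\le V_j$ and $\mathcal V_{ij}>0$. The set contains $\mathbf x_{E_i}$. This and the triangle inequality give
$$\mathcal V_{ij}\le\|\mathbf x_{E_i}\|,\qquad \mathcal V_{i\pi(i)}\ge\frac{\|\mathbf x_{E_i}\|-\alpha\|\mathbf x_{P_{\pi(i)}}\|}{1+\alpha}.\tag{1}$$
In particular, $\mathcal V\ge mR/2$ when the pursuers start at the target.

*Problem formulation and solution approach.* A *strategy* is a deterministic rule under which the pursuers' paths and captures on $[0,t]$ depend only on the evaders' paths on $[0,t]$. It may use the initial state, the $V_j$, $R$, $\alpha$, and a set $\mathcal U$ of possible vectors $(U_1,\dots,U_m)$. It is not told which vector is the true one.

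A play is *consistent* if the evaders obey the speed bounds of some vector in $\mathcal U$. A strategy is *winning* if it wins every consistent play. For a winning strategy, put
$$J=\inf\sum_i c_i,\qquad D=\inf\min_i c_i,$$
where $c_i$ is the distance from the target at which $E_i$ is captured, and the infima run over consistent plays. Thus $J$ is the guaranteed payoff of [1], and $D$ is the guaranteed *clearance*.

In Theorems 1 and 3, $\mathcal U$ consists of all vectors satisfying Assumption 1(ii). In the other theorems it consists only of the permutations of one known list.

We build plays against a strategy piece by piece. Changing the evaders' paths after time $t$ does not change anything up to time $t$. The first lemma supplies the pieces.

**Lemma 1 (Dodging).**

(a) Let $\mathbf x,\mathbf z,\mathbf p_1,\dots,\mathbf p_q\in\mathbb R^3$ and $\eta>0$. There is $\mathbf x'$ with $\|\mathbf x'-\mathbf z\|\le\eta$ such that
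$$\|\mathbf x+\sigma(\mathbf x'-\mathbf x)-\mathbf p_j\|\ge\frac{\sigma\eta}{2\sqrt q}\qquad\text{for all } j \text{ and all }\sigma\in[0,1].$$

(b) Consider $q$ pursuers of speed at most $v$. An evader of top speed at least $7\sqrt q\,v$ can travel to the target in finite time without meeting any of them after the initial instant. Its distance to the target never exceeds its initial distance.

*Proof.* (a) Put $\kappa=\eta/(2\sqrt q)$. If $\mathbf x'$ violates the inequality for some $j$ and $\sigma$, then $\mathbf x'-\mathbf x$ is within $\kappa$ of $(\mathbf p_j-\mathbf x)/\sigma$. So $\mathbf x'$ lies in a cylinder of radius $\kappa$ about a line through $\mathbf x$ and $\mathbf p_j$. Inside the ball of radius $\eta$ about $\mathbf z$, the $q$ cylinders cover volume at most $2\pi q\eta\kappa^2=\pi\eta^3/2$. This is less than the volume of the ball.

(b) From position $\mathbf x$, apply (a) to the current pursuer positions with $\mathbf z=0$ and $\eta=\|\mathbf x\|/2$. Go straight to $\mathbf x'$ at speed $7\sqrt q\,v$. The leg has length at most $3\|\mathbf x\|/2$. When a fraction $\sigma>0$ of it is complete, each pursuer has moved at most
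$$\frac{3\sigma\|\mathbf x\|}{14\sqrt q}<\frac{\sigma\eta}{2\sqrt q},$$
so no meeting occurs. Now repeat. Each leg at least halves the distance to the target, so the total time is finite. The last claim follows from convexity of the norm. ∎

Our pursuer strategies use the following bookkeeping. Divide the pursuers into *classes* $1,\dots,k$, where class $h$ moves at speed at most $v_h$ and $v_1<\dots<v_k$. Suppose that, for some $\beta$,

$(\ast)$ the uncaptured evaders can be assigned to distinct remaining pursuers so that $U_i\le\beta v_h$ whenever $E_i$ is assigned to class $h$.

The *level* of an evader at time $t$ is the least nonempty class $h$ such that its speed on $[0,t]$ has not exceeded $\beta v_h$. Levels are observable and never decrease.

**Lemma 2 (Best fit).** Suppose that $(\ast)$ holds initially, and that each capture is made by a pursuer whose class equals the evader's level. Then $(\ast)$ always holds. In particular, levels are always defined.

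*Proof.* Let $P$ capture $E$, and let $P'$ be the pursuer assigned to $E$. The class of $P'$ is at least the level of $E$, which is the class of $P$. If $P$ was assigned to another evader, give that evader to $P'$. ∎

Levels change only finitely often. At an instant of change, steering decisions use the new level, which affects only later positions. A capture at time $t$ uses the speed shown on $[0,t]$. With this convention the rules below are strategies in the stated sense.

## III. Multiplayer Game with Arbitrary Speeds

### A. Pursuer Team Strategy

The pursuers chase one evader at a time. All faster pursuers join the chase, so the evader cannot shake it off by revealing more speed.

**Theorem 1.** Let Assumption 1 hold with $\alpha\le1/36$. There is a winning strategy with
$$D\ge R(1-24\alpha)^{2m}\ge Re^{-80\alpha m}.$$

*Proof.* Keep only the $m$ fastest pursuers and round their speeds down to powers of two. This gives $k\le m$ classes with $v_{h+1}\ge2v_h$, and $(\ast)$ holds with $\beta=2\alpha\le1/18$.

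Let $\rho_h(t)$ be the least distance to the target among uncaptured evaders of level at most $h$, or $\infty$ if there are none. Put $\rho=\rho_k$. Since levels never decrease,
$$\rho_h(t')\ge\rho_h(t)-\beta v_h(t'-t)\qquad(t\le t').\tag{2}$$
Call an evader *nearest* if it is at distance $\rho$ from the target.

*The strategy.* Play is divided into *stages*. At the start $t_0$ of a stage, put $r=\rho(t_0)$. Among the nearest evaders choose one of highest level, the *quarry*. Let $L(t)$ be its level.

Pursuers of class at least $L(t)$ head straight at the quarry at their class speed, and move with it once they reach it. The others head to the target at their class speed and wait there. The stage ends at the first of two events:

- $\int_{t_0}^t v_{L}=6r$. A pursuer of class $L(t)$ then captures the quarry.
- Some nearest evader has level greater than $L(t)$.

The next stage starts at once.

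*One stage.* We show that the captures are possible, and that
$$\text{every pursuer of class } h \text{ is within } 4\rho_h \text{ of the target.}\tag{3}$$
This holds at time $0$. Suppose it holds at $t_0$.

For $h\ge L(t_0)$ we have $\rho_h(t_0)=r$, so class $h$ starts within $5r$ of the quarry. While $h\ge L(t)$, this gap closes at rate at least $(1-\beta)v_{L(t)}$ until it vanishes. Since $6(1-\beta)\ge5$, the capture is possible when it is due.

During the stage, the quarry and all nearest evaders have speed at most $\beta v_{L(t)}$. Therefore
$$\rho(t)\ge(1-6\beta)r,\tag{4}$$
and the quarry stays within $(1+6\beta)r\le2\rho(t)$ of the target.

So whenever a pursuer of class $h$ is farther than $4\rho_h$ from the target, it heads within $30^\circ$ of the target. Its distance then falls at rate at least $v_h/2\ge4\beta v_h$. By (2), property (3) persists through the stage.

*One episode.* Call the stages from one capture to the next an *episode*, the first beginning at time $0$. The starting levels $L_1<L_2<\cdots$ of the stages in an episode strictly increase. So an episode has at most $k$ stages, each of finite length. By (4) and Lemma 2, the strategy is winning.

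Put $\theta=1-12\beta$. Let $\Phi$ be the value of $\min_h\theta^{-h}\rho_h$ at the start of an episode. We claim that, throughout the episode,
$$\rho_h\ge\theta^{h+1}\Phi\qquad\text{for every }h.\tag{5}$$

Fix $h$. The stages with $L_a<h$ come first. If there are any, there are at most $h-L_1$ of them, and the episode starts with $\rho=\rho_{L_1}\ge\theta^{L_1}\Phi$. By (4), $\rho_h\ge\rho\ge\theta^h\Phi$ until they are over. If there are none, then $\rho_h\ge\theta^h\Phi$ at the start by definition.

A stage with $L_a\ge h$ lasts at most $6r/v_{L_a}$, and $r\le\rho_h$ at its start. By (2), during this stage $\rho_h$ keeps at least the fraction $1-6\beta\,2^{h-L_a}$ of its starting value. The $L_a$ are distinct, so the product of these fractions is at least $1-12\beta=\theta$. This proves (5).

*Conclusion.* A capture does not decrease any $\rho_h$. Hence $\Phi$ shrinks by at most the factor $\theta$ per episode. Initially $\Phi\ge R$, and there are $m$ episodes. Thus $\rho_k\ge\theta^{k+m}R\ge(1-24\alpha)^{2m}R$ at all times. Finally, $1-24\alpha\ge e^{-40\alpha}$ on $[0,1/36]$. ∎

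### B. Evader Team Strategy

The evaders reveal their speeds one step at a time. At each step, slower pursuers can be dodged and faster ones dare not capture. Only one pursuer is a threat, and it cannot be near every evader.

**Theorem 2.** Let $n=m\ge3$, $0<\alpha<1$ and $\lambda=2^{m+4}\sqrt m/\alpha$. The pursuers start at the target, with $V_j=\lambda^j$. The evaders start equally spaced on a circle of radius $R$ about the target. Their top speeds are an unknown permutation of $u_j=\alpha\lambda^j$, $1\le j\le m$. Then $\mathcal V=mR/(1+\alpha)$, but every winning strategy has
$$D\le2Re^{-\alpha m/16},\qquad J\le15(\alpha m)^{-1/3}\,mR .$$

*Proof.* Since $u_{j+1}>V_j$, the only admissible assignment gives the evader of speed $u_j$ to $P_j$. Each of these pairs has value $R/(1+\alpha)$.

*The ladder.* Fix a winning strategy and an integer $1\le H<m$. Put $d_*=2^{-m-2}R$ and $\eta=\alpha d_*/4$, so that $\lambda=R\sqrt m/\eta$.

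Declare $H$ evaders *idle*. They stand still. The others are *free*. Each free evader has a *marker* on the segment from its starting point to the target, initially at the starting point.

For $h=1,\dots,H$, step $h$ runs as follows. Choose $d_h\in[d_*,R/4]$, and choose some free evaders whose markers are at least $3d_h$ from $P_h$. Move each chosen marker a distance $\alpha d_h/2$ toward the target.

The step lasts $d_h/V_h$. During it, each chosen evader moves at constant velocity to a point within $\eta$ of its new marker. This point is given by Lemma 1(a), applied to the positions of $P_1,\dots,P_{h-1}$ at the start of the step. For $h=1$ it is the marker itself. All other evaders stand still.

Each leg has length at most $\alpha d_h/2+2\eta\le\alpha d_h$, so its speed is at most $u_h$. Giving the free evaders the speeds $u_{H+1},\dots,u_m$ shows that the play is consistent. The time from the start of step $a$ to the end of the ladder is at most
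$$\frac{d_a}{V_a}+\sum_{h>a}\frac{R}{4V_h}\le\frac{d_a+R/(2\lambda)}{V_a}\le\frac{3d_a}{2V_a}.\tag{6}$$

*No capture occurs during the ladder.* Suppose that the first captures occur at time $t$. Let $P_j$ be the slowest pursuer that captures at $t$, and let $E$ be the evader it captures. Let $a$ be the last step in which $E$ moved before $t$, with $a=1$ if $E$ never moved. We first show that $j>a$.

If $E$ never moved, then by (6) $P_1$ has travelled less than $R$. So $j>1$.

Otherwise, $P_a$ has travelled at most $3d_a/2$ since step $a$ began. Meanwhile $E$ has stayed within $\alpha d_a/2+\eta\le3d_a/4$ of the position its marker had then. That position was at least $3d_a$ from $P_a$, so $j\ne a$.

Let $\sigma\in(0,1]$ be the fraction of step $a$ completed at time $t$. By (6), each pursuer of index below $a$ has moved at most
$$\frac{3\sigma d_a}{2\lambda}<\frac{\sigma\eta}{2\sqrt m}$$
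since that step began. By Lemma 1(a), none of them is at $E$. Hence $j>a$.

Now give $E$ the speed $u_a$, give the other free evaders speeds among $u_{H+1},\dots,u_m$, and distribute the remaining speeds arbitrarily. This agrees with the play up to $t$.

Initially there were $m-j+1$ evaders of speed at least $u_j$, and equally many pursuers of index at least $j$. Every capture at $t$ uses one of these pursuers, and $E$ is not one of these evaders. So after $t$ these evaders outnumber these pursuers. Since $u_j\ge7\sqrt m\,V_{j-1}$, they can all apply Lemma 1(b) against $P_1,\dots,P_{j-1}$. One of them reaches the target, a contradiction.

After the ladder, let all evaders run straight at the target. Each is captured no farther out than it was when the ladder ended. It remains to choose the steps.

*The bound on $D$.* Take $H=m-2$, with two free evaders whose rays make an angle of at least $120^\circ$. At each step, $P_h$ is at the target or makes an angle of at least $60^\circ$ with one of the two rays. If the marker on that ray has norm $r$, it is at least $r\sin60^\circ>3r/4$ from $P_h$.

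Move only this marker, with $d_h=r/4\in[d_*,R/4]$. Its norm is multiplied by $1-\alpha/8$. One of the two markers moves at least $H/2$ times, so
$$D\le R(1-\alpha/8)^{(m-2)/2}+\eta\le2Re^{-\alpha m/16}.$$

*The bound on $J$.* Put $\varepsilon=(\alpha m)^{-1/3}$, and note that $\varepsilon m\ge1$. Running straight at the target gives $J\le mR$, so we may assume $\varepsilon<1/15$.

Take $H=\lceil4\varepsilon m\rceil\le5\varepsilon m$ and $d_h=\varepsilon^2R$. In each step, move every marker of norm greater than $\varepsilon R$ unless it is *blocked*, that is, closer than $3d_h$ to $P_h$.

The unit directions of two blocked markers differ by at most $6\varepsilon$. So at most $1+3\varepsilon m\le4\varepsilon m$ markers are blocked in one step.

A move has length $\alpha\varepsilon^2R/2=R/(2\varepsilon m)$. A marker that ends with norm greater than $\varepsilon R$ has therefore moved fewer than $2\varepsilon m$ times, and was blocked in at least $H/2$ steps. Hence there are at most $8\varepsilon m$ such markers.

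Adding the idle evaders, these markers, the other markers and the errors $\eta\le\varepsilon R$ gives
$$J\le(5+8+1+1)\,\varepsilon mR.\qquad∎$$

## IV. Multiplayer Game with Few Speeds

Theorem 2 uses an enormous range of speeds. With few speeds a smaller advantage is enough, because one class of pursuers can visit many evaders on a short tour.

### A. Pursuer Team Strategy

**Theorem 3.** Let Assumption 1 hold. Suppose that the evaders start within $2R$ of the target and the pursuers have $k$ distinct speeds. If $\alpha\le1/(400\,k\,m^{2/3})$, there is a winning strategy with $D\ge R/2$.

*Proof.* Use the $k$ speeds as classes, with $\beta=\alpha$. Put $\Lambda=100Rm^{2/3}$. Class $h$ works in consecutive periods of length $\Lambda/v_h$. At the start of a period it lists the evaders of level $h$. An evader is struck off when it is captured or its level rises.

We show that the list is empty by the end of the period, provided all evaders are within $3R$ of the target. Scale time so that $v_h=1$.

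Suppose that $N\ge1$ evaders are listed, and record their positions. Cut $[-3R,3R]^3$ into $g^2$ equal parallel columns, where $g=\lceil N^{1/3}\rceil$. Some column contains $b=\lceil N^{1/3}/4\rceil$ recorded points. Order them along the column. The class gathers at the first point and visits the others together. This takes time at most
$$6R+6R+(b-1)\frac{6\sqrt2R}{g}\le15R.$$

At each recorded point, the class chases the corresponding evader until it is struck off, capturing it on contact. The class then returns to the recorded point.

Within time $16R$ of the recording, a listed evader has drifted at most $16\alpha R$. So each detour takes at most $32\alpha R/(1-\alpha)\le64\alpha R$. The $b\le m^{1/3}$ detours take at most $R$ in total, and the whole sweep does end within time $16R$.

By concavity, a sweep reduces $N^{2/3}$ by at least $\frac23N^{-1/3}b\ge\frac16$. So at most $6m^{2/3}$ sweeps empty the list, in time less than $\Lambda$.

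In the original time scale, an evader therefore spends at most $2\Lambda/v_h$ at level $h$, and travels at most $2\alpha\Lambda$ there. Its total travel is at most $2\alpha k\Lambda\le R/2$. In particular, there is no first time at which an evader is at distance $3R$, so the proviso always holds.

By Lemma 2, an uncaptured evader always has a level. Hence every evader is captured, at distance at least $R/2$. ∎

### B. Evader Team Strategy

Let $s=n-m$, with $0\le s<m$, and put $u=7\sqrt{s+1}$. The *two-speed game* has:

- $s+1$ slow pursuers of speed $1$, and $m-1$ fast pursuers of speed $u/\alpha$;
- $s+1$ slow evaders of speed $\alpha$, and $m-s-1$ fast evaders of speed $u$.

The pursuers do not know which evaders are slow. Assumption 1(ii) holds, with $s$ fast pursuers to spare.

Give each evader a *planned path* that runs straight to the target at a constant speed at most $\alpha$. Fix $\eta>0$ smaller than every initial pursuer–evader distance. An uncaptured evader on its planned path is *inspected* when a slow pursuer first comes within $\eta$ of it.

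**Lemma 3 (Inspection).** Against any winning strategy there is a consistent play in which at least $m-s$ evaders are inspected before their planned arrival. Each of them is captured no farther from the target than where it was inspected. No evader is captured farther out than it started.

*Proof.* Each evader follows its planned path until it is inspected. It then applies Lemma 1(b) against the slow pursuers. Continue until $m-s$ evaders have been inspected. Up to that moment at most $m-s-1$ evaders have exceeded speed $\alpha$. So the play is consistent, and no evader has reached the target.

If that moment never came, the whole play would be consistent and no slow pursuer would make a capture. This is impossible, since there are only $m-1$ fast pursuers. From that moment on, let all remaining evaders run straight at the target at speed $\alpha$. ∎

Suppose that one slow pursuer inspects two evaders at times $t\le t'$, and that their planned positions at time $t$ are at least $\Delta\ge4\eta$ apart. Then $\Delta\le2\eta+2(t'-t)$, so
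$$t'-t\ge\Delta/4.\tag{7}$$

**Theorem 4.** In the two-speed game, let the pursuers start at the target. There are evader starting points, at distances between $R$ and $2R$, for which every winning strategy has
$$J\le\frac{70\,(n-m+1)\,m^{1/3}}{\alpha}\,R .$$

*Proof.* Choose distinct points $\mathbf z_1,\dots,\mathbf z_m$ of a cubic grid of spacing $\delta=R/(2m^{1/3})$ in $[R,3R/2]\times[0,R/2]^2$. Apply Lemma 3 with the planned paths $(1-t/T)\mathbf z_i$, where $T=2R/\alpha$, and with $\eta=\delta/(16m)$.

For an integer $a\ge0$, consider the times with $2^{-a-1}<1-t/T\le2^{-a}$. This interval has length $2^{-a-1}T$. During it, the planned positions are at least $2^{-a-1}\delta$ apart and within $2^{1-a}R$ of the target.

If $2^{-a}>1/(2m)$, then (7) applies. Each slow pursuer then makes at most $1+4T/\delta\le17m^{1/3}/\alpha$ inspections in the interval. Summing over these $a$, the evaders so inspected contribute at most $68(s+1)m^{1/3}R/\alpha$ to the payoff.

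Evaders inspected later contribute at most $R/m$ each. At most $s$ evaders are never inspected, and they contribute at most $2R$ each. Adding the three terms proves the bound. ∎

**Corollary 1.** Consider games satisfying Assumption 1 in which the evaders start within $2R$. Fix $0<\varphi\le1/4$. The worst-case speed advantage $1/\alpha$ needed for a winning strategy with $J\ge\varphi\mathcal V$ has order $m$. For fixed $k\ge2$, among games with at most $k$ pursuer speeds and bounded $n-m$, it has order $m^{2/3}$.

*Proof.* By (1), $\mathcal V\le2mR$, so $D\ge R/2$ implies $J\ge\mathcal V/4$. Theorem 1 gives this when $1/\alpha\ge120m$, and Theorem 3 gives it when $1/\alpha\ge400km^{2/3}$.

In the examples of Theorems 2 and 4, $\mathcal V\ge mR/2$. There $J\ge\varphi\mathcal V$ forces, respectively,
$$\frac1\alpha\ge\Big(\frac{\varphi}{30}\Big)^3m,\qquad \frac1\alpha\ge\frac{\varphi\,m^{2/3}}{140(n-m+1)}.\qquad∎$$

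**Remark 2.** For fixed $\alpha$, Theorem 4 also shows that $o(m^{2/3})$ spare fast pursuers cannot restore a constant fraction of the Value.

For fixed $\alpha$, the exponential loss in Theorem 1 already occurs with two speeds. Waves of evaders keep the only slow pursuer near the target while the rest walk in.

**Theorem 5.** In the two-speed game with $n=m$, let the pursuers start at the target. Put $N=\lceil(33/\alpha^2)^2\rceil$. There are evader starting points, at distances between $R$ and $8R/\alpha$, for which every winning strategy has
$$J\le\frac{128N}{\alpha^2}R,\qquad D\le\frac{16R}{\alpha}\,e^{-\alpha m/(8N)}.$$

*Proof.* Put $\gamma=\alpha/8$, $T=R/(\alpha\gamma)$ and $\tau_w=T(1-\gamma)^w$. Write $\tau=T-t$ for the time remaining until $T$. Choose $N$ unit vectors at mutual distance at least $1/\sqrt N$. This can be done greedily, since a cap of chord radius $1/\sqrt N$ has area $\pi/N$.

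Split the evaders into waves $w=1,2,\dots$ of size $N$. The first $W=\lfloor m/N\rfloor$ waves are complete. The members of wave $w$ have planned positions $\alpha(\tau-\tau_w)\boldsymbol\omega$, for distinct chosen vectors $\boldsymbol\omega$. Their initial distances lie in $[R,8R/\alpha]$. Apply Lemma 3 with $\eta=\alpha\gamma\tau_W/(4\sqrt N)$. Since $s=0$, every evader is inspected.

We claim that the slow pursuer is closer than $4\gamma\tau$ to the target as long as $\tau\ge2\tau_W$. Note first that if it inspects a member of wave $w$ from within distance $4\gamma\tau=\alpha\tau/2$ of the target, then $\alpha(\tau-\tau_w)\le\alpha\tau/2+\eta$. That is,
$$\tau\le2\tau_w+2\eta/\alpha.\tag{8}$$

Suppose that the claim first fails at $\tau^*\ge2\tau_W$. Let $w$ be the first index with $\tau_w\le(1-\gamma)\tau^*$. Then $1\le w\le W$ and $\tau_w\ge(1-2\gamma)\tau^*$.

Wave $w$ is due at the target within time $2\gamma\tau^*$. Until it is due, the pursuer stays at least $2\gamma\tau^*>\eta$ farther from the target than the wave. So all $N$ members have already been inspected. By (8), these inspections took place while $\tau^*\le\tau\le2\tau^*$.

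In that interval the planned positions of the members were at least $\alpha\gamma\tau^*/\sqrt N\ge4\eta$ apart. By (7),
$$(N-1)\frac{\alpha\gamma\tau^*}{4\sqrt N}\le\tau^* .$$
This says $(N-1)/\sqrt N\le32/\alpha^2$, contrary to the choice of $N$. The claim follows.

Thus every member of any wave $w\le W+1$ is inspected when (8) holds or when $\tau<2\tau_W$. In both cases $\tau\le3\tau_w$. Its capture distance is therefore at most
$$2\alpha\tau_w=\frac{16R}{\alpha}(1-\gamma)^w .$$
Summing over the waves bounds $J$. The last wave has $w\ge m/N$, which bounds $D$. ∎

## V. Numerical Illustrations

Both examples use the two-speed game with $n=m=2$. The evaders start at $(\pm1,0,0)$ and have planned speed $\alpha$. The bounds follow from Lemma 3 on letting $\eta\to0$.

**Example 1.** Let $\alpha=1/4$, with both pursuers at the target. With known speeds each evader is captured at distance $0.8$, so $\mathcal V=1.6$. With hidden speeds the slow pursuer must inspect both evaders. It meets the first at some distance $r\le0.8$ from the target. The second is then $2r$ away, and is met at distance at most $r(1-\alpha)/(1+\alpha)\le0.48$. Hence $J\le1.28$.

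**Example 2.** Let $\alpha$ and $\varepsilon$ lie in $(0,1)$. Start the fast pursuer at the target and the slow pursuer at $(0,(1-\varepsilon)/\alpha,0)$. With known speeds the pursuers win, and $\mathcal V\ge1/(1+\alpha)$.

An inspection at distance $r$ requires $(1-\varepsilon)/\alpha-r\le(1-r)/\alpha$. Hence $J\le2\varepsilon/(1-\alpha)$, which tends to $0$ with $\varepsilon$. Without a condition such as Assumption 1(i), no speed advantage guarantees any fixed fraction of the Value.

## VI. Conclusion and Future Work

Under Assumption 1 with $\alpha\le1/36$, the pursuers win the Game of Kind without knowing the evaders' speeds. The Game of Degree does depend on that knowledge. The best worst-case clearance lies between $Re^{-80\alpha m}$ and $2Re^{-\alpha m/16}$. For evaders starting within $2R$, recovering a constant fraction of the Value of [1] takes a speed advantage of order $m$, or of order $m^{2/3}$ with boundedly many speeds and spare pursuers.

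The constants have not been optimized. We have not determined the required speed advantage when the number of speeds is unbounded but much smaller than $m$. Nor do the impossibility results cover randomized strategies that accept a small probability of losing.
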